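# NETWORK DESIGN WITH CONGESTION EFFECTS: WHICH TRIP MATRICES MAKE THE PROBLEM BILEVEL?

Claude

*Autonomous unpublished manuscript*

In the continuous network design problem, capacities are bought for the links of a directed network, starting from zero, and users then settle into an equilibrium. We ask for which patterns of positive entries in the trip matrix the equilibrium constraint can always be dropped without changing the optimal value. When investment costs range over all linear functions, or over all concave functions, these are exactly the patterns that lie in one row, lie in one column, or have at most two entries.

The remaining results assume linear investment costs and origins distinct from destinations. For every other fixed pattern, the worst-case ratio of the two optimal values is at least 4/3, and approximation within any factor below 4/3 is NP-hard. This constant is sharp for two origins and two destinations. For BPR travel times with a fixed exponent we find the corresponding constant, 27/25 in the affine case, and show that it is sharp for three entries of a 2×2 matrix. On acyclic networks with such travel times and a fixed number of entries, we give a fully polynomial approximation scheme.

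*Key words:* Network Design, Bilevel Programming, Trip Matrix, Worst-Case Analysis, Computational Complexity.

## 1. Introduction

A planner who chooses the capacities of a road network does not choose the routes of its users. The resulting bilevel program was studied by Abdulaal and LeBlanc [1] and by Marcotte [7], among others. A common simplification, used for instance by Dantzig et al. [3], lets the planner choose the routes as well. With linear investment costs, this system-optimum problem reduces to shortest path calculations (Los [6]).

Marcotte [7, Proposition 4] showed that the simplification is exact for every network and every trip matrix, provided that the link data are homogeneous. We exchange the roles of these two kinds of data. *Which trip matrices make the simplification exact for every network and all link data, and how much is lost with the others?*

The closest earlier work is that of Gairing, Harks and Klimm [5], who treat linear investment costs. They solve the problem in polynomial time when there is a single destination. They prove that it is APX-hard in general, by a reduction in which the number of origin–destination pairs grows with the input. They also improve Marcotte's guarantees to 49/41 for affine travel times and 9/5 for general convex ones. To our knowledge, no published result decides whether the problem is tractable for a fixed number of pairs.

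Call the set of positive entries of the trip matrix its *pattern*. Call a pattern *simple* if it lies in one row, lies in one column, or has at most two entries. For a simple pattern, we show that the two problems have the same value under any concave investment costs.

Under linear investment costs, with origins distinct from destinations, every other pattern forces a worst-case ratio of at least 4/3. It also makes approximation within a smaller factor NP-hard. For BPR travel times with exponent $p$, the same holds with an explicit constant $\theta_p$. Neither constant can be raised, because each is attained by a shortest-path heuristic on some non-simple pattern. Thus three pairs already make the problem hard, and we know exactly how far the approximation threshold must jump when it leaves 1.

Our reduction starts from the two disjoint paths problem of Fortune, Hopcroft and Wyllie [4]. Roughgarden [8] used that problem for network design by link removal. Bhaskar, Ligett and Schulman [2] used it for improving existing capacities under a budget. Both of those models are already hard for one pair. Here one or two pairs are harmless, and the reduction needs three, two of which keep open a shortcut that attracts the third.

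Section 2 states the model. Sections 3 and 4 treat simple and non-simple patterns, Section 5 proves the matching upper bounds, and Section 6 deals with acyclic networks.

## 2. Mathematical formulation

We use the following notation.

- $N$, $A$: nodes and one-way links. Parallel links are allowed.
- $\Omega$, $\Delta$: origins and destinations.
- $q_{kl}$: demand from $k\in\Omega$ to $l\in\Delta$.
- $H=\{(k,l):q_{kl}>0\}$: the pattern. Each pair in $H$ is joined by some path.
- $v_a$, $z_a$: total flow and capacity of link $a$.
- $S_a(v_a/z_a)$, $g_a(z_a)$: travel time and investment cost of link $a$.

We assume $\Omega\cap\Delta=\emptyset$, except in the remark that ends Section 4. Paths do not repeat nodes, and $P[u,u']$ is the part of $P$ from $u$ to $u'$.

**Assumption 1.** Each $S_a:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and unbounded.

**Assumption 2.** Each $g_a$ is continuous, concave, strictly increasing and unbounded, with $g_a(0)=0$.

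As in [5], a link of capacity zero is closed. A solution $(v,z)$ is *feasible* if $v$ meets the demands and uses only quickest paths of the open network. Its cost is

$$F(v,z)=\sum_{a:\,z_a>0}\big[v_aS_a(v_a/z_a)+g_a(z_a)\big].$$

Let $F^*$ be the infimum of $F$ over feasible solutions. Let $\bar F\le F^*$ be the system-optimal value, obtained by allowing $v$ to use any open paths.

Outside Section 3 we make a stronger assumption.

**Assumption 3.** $g_a(z_a)=l_az_a$ with $l_a>0$.

A link operated at the ratio $x_a=v_a/z_a$ then has *unit cost* $S_a(x_a)+l_a/x_a$. Let $w_a$ be the minimum unit cost, $\bar x_a$ a ratio that attains it, and $\bar T_a=S_a(\bar x_a)\le w_a$. A system optimum sends each pair along a $w$-shortest path and sets $z_a=v_a/\bar x_a$ [6, 7].

The *BPR functions of exponent* $p$ are $S_a(x)=\alpha_a+\beta_ax^p$, where $\alpha_a\ge0$, $\beta_a>0$, and $p$ is a fixed positive rational. By changing the unit of capacity on each link, we may assume $l_a=p\beta_a$. At the *level* $\tau_a=x_a^p$, link $a$ then has

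$$\text{time }\ \alpha_a+\beta_a\tau_a,\qquad\text{unit cost }\ \alpha_a+\beta_a\psi(\tau_a),\qquad\text{where }\ \psi(\tau)=\tau+p\,\tau^{-1/p}.\tag{1}$$

The function $\psi$ has its minimum $p+1$ at $\tau=1$ and is strictly increasing on $[1,\infty)$. Hence $w_a=\alpha_a+(p+1)\beta_a$.

**Definition.** $\Gamma(H)$ is the supremum of $F^*/\bar F$ over all instances with pattern $H$ that satisfy Assumptions 1 and 3. The quantity $\Gamma_p(H)$ is the same supremum restricted to BPR functions of exponent $p$.

Hardness results use rational data. For algorithms we follow [5] in treating the one-variable calculations as exact. These are the computation of $\bar x_a$, the inversion of $S_a$ and the extraction of roots.

## 3. Simple patterns

A *routing* sends the whole demand of each pair along one path, called its route. It is *consistent* if any two routes that both visit $u$ before $u'$ coincide between $u$ and $u'$.

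We always break ties between shortest paths in the following standard way. Number the links, append to the length of the $i$th link a last component $2^i$, and compare lengths lexicographically. If the original lengths are nonnegative, shortest walks are then paths and are unique. Since their subpaths are also shortest, shortest routes form a consistent routing.

Part (b) of the next lemma is Proposition 5 of [7], with consistency added.

**Lemma 1.** (a) *Under Assumptions 1 and 2, some system optimum is a consistent routing.*

(b) *Under Assumptions 1 and 3, every feasible solution can be replaced, at no greater cost, by a feasible consistent routing in which every open link carries flow.*

**Proof.** (a) Put $h_a(0)=0$ and, for $v>0$,

$$h_a(v)=\min_{x>0}\,\big[vS_a(x)+g_a(v/x)\big].$$

The minimum exists, and $h_a$ is concave and nondecreasing. The system-optimum problem minimizes $\sum_a h_a(v_a)$ over the polytope of path flows, so it has a solution $\bar v$.

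For each link with $\bar v_a>0$, let $\omega_a\ge0$ be a supergradient of $h_a$ at $\bar v_a$. Let $v'$ be the $\omega$-shortest routing within these links. Summing over them gives

$$\sum h_a(v'_a)\le\sum h_a(\bar v_a)+\sum\omega_a(v'_a-\bar v_a)\le\sum h_a(\bar v_a).$$

(b) Close the links without flow. On the others, fix the ratios $x_a$, and hence the times $T_a$ and the unit costs $c_a$. Let $v'$ be the shortest routing for the lexicographic lengths $(T_a,c_a)$, and put $z'_a=v'_a/x_a$.

Times on the links that remain open are unchanged, so $(v',z')$ is feasible. Each pair now uses a cheapest path among its quickest paths, while $v$ used only quickest paths. Therefore $\sum c_av'_a\le\sum c_av_a\le F(v,z)$. □

**Lemma 2.** *Let $P$ and $Q$ be routes of a consistent routing, and let $u$ precede $u'$ on $P$. Then $P[u,u']$ is the only path from $u$ to $u'$ in $P\cup Q$.*

**Proof.** Suppose that $R$ is another such path, and that it first leaves $P$ at $y$. Let $y''$ be the first subsequent node of $R$ that lies beyond $y$ on $P$. Let $y'$ be the last node of $R$ before $y''$ that lies on $P$. Then $y'$ either equals $y$ or precedes it on $P$.

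In both cases $R[y',y'']$ is not a link of $P$, and it has no interior node on $P$. It therefore consists of links of $Q$, and equals $Q[y',y'']$. Thus $P$ and $Q$ go from $y'$ to $y''$ in different ways, contrary to consistency. □

**Proposition 3.** *If $H$ is simple and Assumptions 1 and 2 hold, then $F^*=\bar F$. Under Assumption 3, an optimal solution is obtained by shortest path calculations.*

**Proof.** Take a consistent system optimum, with its unused links closed. Under Assumption 3, take the $w$-shortest routing.

If all routes have the same origin, consistency implies that at most one open link enters each node, so each pair has a unique open path. A common destination is symmetric. If there are two routes, uniqueness follows from Lemma 2. In every case the system optimum is feasible. □

For one destination and linear costs, this is the tractable case of [5].

## 4. All other patterns

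Define

$$\varphi(\tau)=\frac{\tau}{p+1-\tau}+\frac{p+1}{\psi(\tau)-p-1},\qquad\theta_p=1+\frac{1}{\min_{1<\tau<p+1}\varphi(\tau)}.\tag{2}$$

The minimum exists because $\varphi$ tends to infinity at both ends of the interval.

For $p=1$, the function $\varphi(\tau)=\tau/(2-\tau)+2\tau/(\tau-1)^2$ is convex. It is stationary at $\tau=5/3$, where it equals $25/2$. Thus $\theta_1=27/25$. Numerically, $\theta_4\approx1.171$.

Since $\psi(\tau)-p-1<\tau$ on the interval, we have

$$\varphi(\tau)>\frac{\tau}{p+1-\tau}+\frac{p+1-\tau}{\tau}+1\ge3.$$

On the other hand, $\varphi((p+1)/2)\to3$ as $p\to\infty$. Therefore

$$1<\theta_p<\tfrac43,\qquad\lim_{p\to\infty}\theta_p=\tfrac43.\tag{3}$$

**Proposition 4.** *Fix $p$ and a non-simple pattern $H$. Then $\Gamma_p(H)\ge\theta_p$. For instances with pattern $H$, linear investment costs and BPR functions of exponent $p$, it is NP-hard to approximate $F^*$ within any constant factor smaller than $\theta_p$.*

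**Proof.** Since $H$ lies in no single row or column, it contains pairs $(o_1,d_1)$ and $(o_2,d_2)$ with $o_1\ne o_2$ and $d_1\ne d_2$. Let $(o_3,d_3)$ be a third pair. If $o_3=o_2$ or $d_3=d_1$, exchange the indices 1 and 2. Because the three pairs are distinct, we then have $o_3\ne o_2$ and $d_3\ne d_1$.

Given a directed graph $G$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [4]. We may assume that each $t_i$ can be reached from $s_i$.

Add to $G$ the origins and destinations of $H$, and two nodes $u$ and $u'$. Fix $\tau\in(1,p+1)$ and $\gamma>0$, and let $\varepsilon\in(0,1)$ be small. The network has the following links.

| Links | $(\alpha,\beta)$ |
|---|---|
| $e=(u,s_1)$ | $(0,1)$ |
| $f=(u,u')$ | $(\tau,\varepsilon)$ |
| the links of $G$ | $(0,\varepsilon)$ |
| $(o_1,u)$, $(o_3,u)$, $(o_2,s_2)$, $(t_1,d_1)$, $(t_2,u')$, $(u',d_2)$, $(u',d_3)$ | $(0,\varepsilon)$ |
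| a direct link for every other pair of $H$ | $(0,\varepsilon)$ |

A link listed twice is included once. Pairs 1 and 2 have demand $\gamma$, and all other pairs have demand 1. No link enters an origin or leaves a destination. Put

$$Y=\tau+\gamma(p+1),\qquad Z=\min\{(\gamma+1)(p+1),\ \tau+\gamma\psi(\tau)\}.$$

Route pairs 1 and 2 through $G$, pair 3 through $f$, and the other pairs directly. Operate every link used at level 1. The cost is at most $Y+\eta$, where $\eta=\varepsilon(p+1)|N|(2\gamma+|H|)$. Hence $\bar F\le Y+\eta$ for every $G$.

*Suppose that the disjoint paths exist.* Use them in this solution. Among the destinations, only $d_1$ can then be reached through $e$, and each of pairs 1, 2 and 3 has a unique open path. Every other pair has a direct link of time $\varepsilon$, and no link is quicker. The solution is feasible, so $F^*\le Y+\eta$.

*Suppose that they do not exist.* We show that $F^*\ge Z$. By Lemma 1(b), it suffices to consider a feasible routing. Let $P_1,P_2,P_3$ be the routes of the three pairs.

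The route $P_1$ contains $e$ and a path of $G$ from $s_1$ to $t_1$. The route $P_2$ contains a path of $G$ from $s_2$ to $t_2$, followed by $(t_2,u')$. These two paths of $G$ have a common node $y$.

The route $P_3$ contains $e$ or $f$. If it contains $e$, that link alone costs at least $(\gamma+1)(p+1)\ge Z$.

Suppose it contains $f$, and let $T_1,T_2$ be the times of $P_1,P_2$. The walk formed by $P_1[u,y]$ and $P_2[y,u']$ is open and cannot be quicker than $f$. Therefore

$$T_1+T_2\ge\tau.\tag{4}$$

The level of $e$ is at most $T_1$. By (1), the unit cost of $P_1$ is thus at least $T_1+pT_1^{-1/p}=\psi(T_1)$. The unit cost of $P_2$ is at least $T_2$. Moreover,

$$\psi(T_1)+T_2\ge\psi(\tau).$$

For $T_1\ge\tau$ this follows from monotonicity. For $T_1<\tau$ it follows from (4) and $T_1^{-1/p}>\tau^{-1/p}$. Pair 3 costs at least $\tau$, so the total cost is at least $\tau+\gamma\psi(\tau)\ge Z$.

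Finally, take $\tau$ to minimize $\varphi$, and take $\gamma=(p+1-\tau)/(\psi(\tau)-p-1)$. Both terms in $Z$ then equal $Y+p+1-\tau$, and

$$Z/Y=1+1/\varphi(\tau)=\theta_p.$$

With fixed rational approximations of $\tau$ and $\gamma$, and with $\varepsilon$ a small constant multiple of $1/|N|$, the ratio $Z/(Y+\eta)$ is as close to $\theta_p$ as desired. This proves hardness. Any $G$ without the disjoint paths gives the bound on $\Gamma_p(H)$. □

**Corollary 5.** *If $H$ is simple, then $\Gamma(H)=1$. Otherwise $\Gamma(H)\ge4/3$, and approximation within any constant factor below $4/3$ is NP-hard, already for linear investment costs and BPR functions of a sufficiently large fixed exponent.*

**Proof.** Combine Propositions 3 and 4 with (3). □

**Remark.** The classification persists if a node may be both an origin and a destination, with $\theta_p$ replaced by some constant greater than 1 that depends on $H$ and $p$.

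The proof of Proposition 3 is unchanged. For a non-simple pattern, split each such node in two and build the instance above, with $Y+\eta<Z$. Add a constant $M\ge Z/\min\{1,\gamma\}$ to $\alpha_a$ on every link that leaves an origin, and then merge the split nodes again.

The cost of each old solution rises by $MD$, where $D$ is the total demand. A route passing through a merged node takes time at least $2M$. It therefore does not disturb the solution built from disjoint paths, and any routing that uses it costs at least $MD+Z$. The two cases are separated by the factor $(MD+Z)/(MD+Y+\eta)>1$.

## 5. Two origins and two destinations

Throughout this section Assumptions 1 and 3 hold, and $H\subseteq\{o_1,o_2\}\times\{d_1,d_2\}$ has three or four entries. Let $P_{ij}$ be the $w$-shortest route of the pair $(o_i,d_j)\in H$, and let $q_{ij}$ be its demand. Let $U$ be the union of these routes.

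### 5.1. The paths open to the users

The routes may cross many times, but they leave the users very few choices. Call a path of $U$ a *trip* if it joins a pair of $H$.

**Lemma 6.** *The indices can be chosen so that $P_{11}$ and $P_{22}$ exist and are the only trips of their pairs, and so that each remaining pair has at most one trip $Q_{ij}$ other than $P_{ij}$. Whenever $Q_{ij}$ exists:*

(a) *some link belongs to $P_{ij}$ and to no other trip;*

(b) *for each $k\in\{1,2\}$, some link belongs to $Q_{ij}$ and $P_{kk}$ and to no other trip.*

*Furthermore, omitting any $Q_{ij}$ that does not exist,*

$$w(Q_{12})+w(Q_{21})\le w(P_{11})+w(P_{22}).\tag{5}$$

**Proof.** Suppose first that all four routes exist, that $P_{11}$ meets $P_{22}$, and that $P_{12}$ meets $P_{21}$. Exchange the final parts of $P_{11}$ and $P_{22}$ at a common node. This gives walks for the other two pairs with the same total length, including the tie-breaking component. The same exchange applies to $P_{12}$ and $P_{21}$.

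The two totals are therefore equal, and the walks obtained are the shortest routes themselves. So $U=P_{11}\cup P_{22}=P_{12}\cup P_{21}$. By Lemma 2, every pair has a unique trip.

In all other cases, choose the indices so that $P_{21}$ is either absent or node-disjoint from $P_{12}$. Put $U_0=P_{11}\cup P_{22}$. By consistency, $P_{12}$ meets $P_{11}$ exactly in an initial part $P_{12}[o_1,u]$. It meets $P_{22}$ exactly in a final part $P_{12}[u',d_2]$.

If $u$ strictly precedes $u'$ on $P_{12}$, put $R_{12}=P_{12}[u,u']$. Otherwise $P_{12}\subseteq U_0$, and we let $R_{12}$ be empty. Define $R_{21}$ symmetrically. Then $U=U_0\cup R_{12}\cup R_{21}$.

Suppose that $R_{12}$ is nonempty. A node of $P_{12}$ before $u'$ lies on neither $P_{22}$ nor $P_{21}$, so in $U$ it can be entered only along $P_{12}$. Likewise, a node of $P_{12}$ after $u$ can be left only along $P_{12}$. Any path that uses a link of $R_{12}$ is thus a subpath of $P_{12}$, beginning outside $P_{22}$ and ending outside $P_{11}$. The only such trip is $P_{12}$. The same argument applies to $R_{21}$.

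All remaining trips lie in $U_0$. By Lemma 2, $P_{11}$ and $P_{22}$ are the only trips of their pairs.

A path of $U_0$ from $o_1$ to $d_2$ must follow $P_{11}$ up to its first node $y$ on $P_{22}$. By Lemma 2, it must then follow $P_{22}$. Similarly, let $y^*$ be the first node of $P_{22}$ on $P_{11}$. The only possible additional trips are

$$Q_{12}=P_{11}[o_1,y]\cup P_{22}[y,d_2],\qquad Q_{21}=P_{22}[o_2,y^*]\cup P_{11}[y^*,d_1].$$

The node $y$ is no later than $y^*$ on $P_{11}$, and $y^*$ is no later than $y$ on $P_{22}$. This gives (5).

If $Q_{12}$ exists and differs from $P_{12}$, then $R_{12}$ is nonempty, which proves (a). In that case $u$ strictly precedes $y$ on $P_{11}$. The link of $P_{11}$ leaving $u$ therefore belongs to $Q_{12}$. It is not on $P_{12}$, by the choice of $u$. It is not on $P_{22}$, $P_{21}$ or $Q_{21}$, none of which visits $u$. This proves (b) for $k=1$.

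For $k=2$, use in the same way the link of $P_{22}$ entering $u'$. The case of $Q_{21}$ is symmetric. □

### 5.2. A heuristic procedure

Users attracted by $Q_{ij}$ can either be moved onto it or be deterred from it. We deter them by withholding capacity, as Marcotte's heuristic H3 does, but on one link only.

**Algorithm T**

*Step 1.* Compute the routes $P_{ij}$ and the trips $Q_{ij}$ of Lemma 6, and set $x=\bar x$. Choose $k$ with $q_{kk}=\gamma:=\min\{q_{11},q_{22}\}$.

*Step 2.* For each $Q_{ij}$ with $\bar T(Q_{ij})<\bar T(P_{ij})$, compute

$$X_{ij}=q_{ij}\big[w(Q_{ij})-w(P_{ij})\big],\qquad Y_{ij}=\gamma\,w(P_{ij}).$$

If $X_{ij}\le Y_{ij}$, move the pair onto $Q_{ij}$. Otherwise, take the link that Lemma 6(b) gives for $Q_{ij}$ and $P_{kk}$. Increase its ratio until its time has risen by $\bar T(P_{ij})-\bar T(Q_{ij})$.

*Step 3.* Set $z_a=v_a/x_a$ for the resulting flow $v$.

### 5.3. Worst-case analysis

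**Proposition 7.** *Under Assumptions 1 and 3, with two origins and two destinations, Algorithm T produces a feasible solution of cost at most $\frac43\bar F$.*

**Proof.** The pairs $(o_1,d_1)$ and $(o_2,d_2)$ have no choice. If another pair is moved, Lemma 6(a) shows that its old route is closed in Step 3. If it is not moved, Lemma 6(b) shows that its route keeps its time, while $Q_{ij}$ ends up no quicker. The solution is therefore feasible.

A move costs exactly $X_{ij}$, since a link slowed for the other pair lies on neither $P_{ij}$ nor $Q_{ij}$. A slowed link carries flow $\gamma$. Its investment cost falls, and its time rises by at most $\bar T(P_{ij})\le w(P_{ij})$. So each pair treated in Step 2 adds at most $\min\{X_{ij},Y_{ij}\}$ to the cost.

By the inequality of the arithmetic and geometric means,

$$\begin{aligned}q_{ij}w(P_{ij})+\gamma w(Q_{ij})&=q_{ij}w(P_{ij})+\gamma\big[w(Q_{ij})-w(P_{ij})\big]+Y_{ij}\\&\ge2\sqrt{X_{ij}Y_{ij}}+Y_{ij}\ \ge\ 3\min\{X_{ij},Y_{ij}\}.\end{aligned}$$

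By (5), the left-hand sides for the pairs treated add up to at most $\bar F$. □

For BPR functions and three entries we can do better by raising all levels together. This is the adjustment behind Marcotte's heuristic H5.

**Proposition 8.** *Suppose that $H$ consists of three entries of a $2\times2$ matrix, that investment costs are linear, and that travel times are BPR functions of exponent $p$. Then a feasible solution of cost at most $\theta_p\bar F$ can be found in polynomial time.*

**Proof.** By Lemma 6, only $(o_1,d_2)$ can have a second trip. If $Q_{12}$ does not exist, or is no quicker than $P_{12}$ at level 1, the system optimum $\bar v$ is feasible.

Otherwise, put all links at a common level. At level $p+1$ the times equal the lengths $w_a$, so $P_{12}$ is no slower than $Q_{12}$. The two times are thus equal at some $\tau\in(1,p+1]$. The difference $\delta=\beta(Q_{12})-\beta(P_{12})$ is positive, and

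$$\alpha(P_{12})=\alpha(Q_{12})+\tau\delta\ge\tau\delta.$$

Put $B=\sum_a\beta_a\bar v_a$. We have two feasible solutions:

- Move the pair onto $Q_{12}$ and keep level 1. This adds $X=q_{12}\delta(p+1-\tau)$ to $\bar F$.
- Keep the routes and use level $\tau$ everywhere. This adds $Y=(\psi(\tau)-p-1)B$.

If $\tau=p+1$, then $X=0$. Otherwise,

$$\bar F\ge q_{12}\tau\delta+(p+1)B=\frac{\tau X}{p+1-\tau}+\frac{(p+1)Y}{\psi(\tau)-p-1}\ge\varphi(\tau)\min\{X,Y\}.$$

By (2), the cheaper solution costs at most $\theta_p\bar F$. □

**Corollary 9.** *Let investment costs be linear. If $H$ consists of three or four entries of a $2\times2$ matrix, then $\Gamma(H)=4/3$. If it consists of three such entries, then $\Gamma_p(H)=\theta_p$ for every $p$. Each of these factors is achieved in polynomial time on the corresponding class of instances, and no smaller constant factor is achievable unless* P = NP.

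**Proof.** Combine Proposition 4, Corollary 5, and Propositions 7 and 8. □

## 6. Acyclic networks

The ratio $\theta_p$ is approached on acyclic networks too, since $G$ may consist of two paths that cross once. The hardness of approximation, however, needs cycles. Without them, the extremal flow property of [7] leads to a search procedure.

**Proposition 10.** *Fix $K$ and $p$. Consider acyclic networks with at most $K$ pairs, linear investment costs and BPR functions of exponent $p$. For $0<\varepsilon<1$, a feasible solution of cost at most $(1+\varepsilon)F^*$ can be found with a number of operations polynomial in the input length and $1/\varepsilon$.*

**Proof.** The system-optimal routing at level $p+1$ is feasible and costs at most $2\bar F$; this is heuristic H3. Fix any feasible solution of the form in Lemma 1(b), with cost $C\le2\bar F$. It suffices to find, without knowing this solution, one of cost at most $(1+O(\varepsilon))C$.

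*Skeletons.* Two routes visit their common nodes in the same order. By consistency they meet, if at all, in one subpath. Call the ends of these subpaths and of the routes *key nodes*. There are at most $K(K+1)$ of them, and they cut the routes into $J\le K^2(K+1)$ distinct *segments*. Distinct segments have disjoint interiors and, by consistency, different pairs of ends.

The *skeleton* records the key nodes, the ends of the segments, and the sequence of segments on each route. There are polynomially many possible skeletons, and we try them all. A *realization* of a skeleton chooses a path for each segment, so that the interiors are disjoint and contain no key node.

*Costs.* Let $f_j$ be the flow on segment $j$. In a given realization, let $A_j$ and $B_j$ be the sums of $\alpha_a$ and $\beta_a$ along it. Any time $L_j>A_j$ is obtained by using one level throughout the segment. By (1), the total cost is then

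$$\Phi(A,B,L)=\sum_jf_j\Big[L_j+pB_j^{1+1/p}(L_j-A_j)^{-1/p}\Big].$$

The solution is feasible exactly when $L$ lies in a polyhedral cone $\mathcal C$, whose inequalities say that each route is quickest in the skeleton. This cone depends only on the skeleton.

Let $(A,B,L)$ come from the fixed solution. Since $\tau^{-1/p}$ is convex, Jensen's inequality gives $\Phi(A,B,L)\le C$. The function $\Phi$ is homogeneous of degree one and increasing in $A$ and $B$. Hence any realization with $(A',B')\le(1+\varepsilon)(A,B)$ admits the feasible times $(1+\varepsilon)L$, at a cost of at most $(1+\varepsilon)C$.

*Finding such a realization.* We use the token construction of [4]. Place one token at the start of each segment. Among the tokens that have not reached their end nodes, always move the earliest in a fixed topological order, breaking ties by index. It may move along a link to its own end node, or to an unoccupied node that is not a key node.

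A vacated node can never be entered again. The complete sequences of moves therefore correspond exactly to the realizations. They are paths of at most $J|N|$ moves in an acyclic graph with at most $|N|^J$ states, and the $2J$ totals $(A,B)$ are additive along these paths.

Now apply the usual rounding for multicriteria paths (compare Warburton [9]). Process the states in topological order. At each state, keep one partial sequence per cell of a geometric grid on the totals, with ratio $(1+\varepsilon)^{1/(J|N|)}$ and a separate cell for zero in each coordinate. There are polynomially many cells. Each move loses at most one grid factor, so some retained realization satisfies $(A',B')\le(1+\varepsilon)(A,B)$.

*Finding the times.* For each retained realization, only vectors $L'$ with $\Phi\le4\bar F$ matter. For these,

$$\big(f_jpB_j'^{\,1+1/p}/(4\bar F)\big)^p\le L'_j-A'_j\le4\bar F/f_j.$$

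Divide these intervals geometrically with ratio $1+\varepsilon$. This produces polynomially many boxes, and within each box $\Phi$ varies by a factor of at most $(1+\varepsilon)^{\max\{1,1/p\}}$.

In each box, find a point of $\mathcal C$ if there is one, by solving a linear system of bounded size. Every point found gives a feasible solution. The cheapest of them costs at most $(1+O(\varepsilon))C$. □

An exact polynomial algorithm is not to be expected, even here.

**Proposition 11.** *Deciding whether there is a feasible solution of at most a given cost is NP-hard for acyclic networks with affine travel times, linear investment costs and three entries of a $2\times2$ matrix.*

**Proof.** Take an instance of PARTITION, consisting of positive integers $n_1,\dots,n_r$ with sum $2\sigma$. Join $o_1$ to $d_2$ by a chain of $r$ stages. Stage $i$ has two parallel links, with $(\alpha,\beta)=(n_i,n_i)$ and $(0,2n_i)$. Add $45\sigma/2$ to $\alpha$ on both links of the first stage.

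Add a node $y$, links $(o_1,y)$ and $(y,d_2)$ with data $(0,10\sigma)$, and links $(o_2,y)$ and $(y,d_1)$ with data $(0,1)$. Set $q_{12}=1$ and $q_{11}=q_{22}=25/3$. The cost bound is $C_0=(1118\sigma+100)/3$.

By Lemma 1(b), we need only consider routings. The links $(o_2,y)$ and $(y,d_1)$ together cost at least $100/3$, with equality at level 1. If $(o_1,d_2)$ travels through $y$, the total cost is at least $(1120\sigma+100)/3>C_0$.

Otherwise that pair uses a path $P$ of the chain, which is no slower than the open path $Q$ through $y$. Add to the cost three times the nonpositive difference between the times of $P$ and $Q$. This gives

$$F\ge\sum_{a\in P}\Big[4\alpha_a+\beta_a\Big(4\tau_a+\frac1{\tau_a}\Big)\Big]+\frac{10\sigma}{3}\sum_{a\in Q}\Big(16\tau_a+\frac{25}{\tau_a}\Big)+\frac{100}3\ \ge\ 106\sigma+\frac{800\sigma}3+\frac{100}3=C_0.$$

Equality holds exactly when the levels are $1/2$ on $P$, $5/4$ on $Q$ and 1 on the other two links, and the times of $P$ and $Q$ agree.

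Let $I$ be the set of stages in which $P$ takes the first link. At these levels, the two times are $49\sigma/2+\frac12\sum_{i\in I}n_i$ and $25\sigma$. They agree if and only if $\sum_{i\in I}n_i=\sigma$. □

## 7. Conclusion

With linear investment costs, one condition on the pattern of the trip matrix decides both whether the system optimum is always attainable and whether the design problem is tractable, assuming P ≠ NP. When the condition fails and origins are distinct from destinations, the worst-case ratio and the approximation threshold are at least $4/3$. For BPR functions of exponent $p$ they are at least $\theta_p$. Three entries of a $2\times2$ matrix attain both values.

We have not determined the exact value for every non-simple pattern. In particular, we do not know whether $4/3$ remains an upper bound for three pairs with six distinct ends. For the full $2\times2$ matrix at a fixed exponent, our results give only $\theta_p\le\Gamma_p(H)\le4/3$.
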